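# Market-making in a microstructural limit order book model: a short proof of the fixed point theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the market-making problem of Abergel, Huré and Pham. The market maker has finitely many actions and holds each one until the next order arrives. The arrival intensities are at most linear in the volume of the book, and the rewards have polynomial growth. We give a short, self-contained proof that the value function is a fixed point of the maximal reward operator, and that a maximizer of this operator defines an optimal stationary policy. The fixed point is unique among Borel functions bounded by a polynomial in the state times an exponential in the volume, a class which contains the space used originally. The proof consists of backward induction and one union bound on the arrival times. It needs no contraction and holds for every finite horizon.

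## 1. Introduction

A limit order book records the buy and sell orders that are waiting for execution. A market maker keeps orders on both sides of the book, earns the spread when they are filled, and bears the risk of the resulting inventory. Deciding where to place these orders is a stochastic control problem.

Avellaneda and Stoikov (2008) treated this problem by modeling a reference price. Microstructural models, such as those of Huang, Lehalle and Rosenbaum (2015) and Abergel et al. (2016), describe every queue instead. Abergel, Huré and Pham (2020), referred to below as AHP, studied market-making in such a model, using the embedding into a Markov decision process (MDP) described by Bäuerle and Rieder (2011, Chapter 8). Their main result, Theorem 3.1 of that paper, identifies the value function with the unique fixed point of the maximal reward operator and provides an optimal stationary policy.

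The difficulty is that the intensities are unbounded, so the embedded MDP has no uniform discount factor. AHP construct two bounding functions and apply Banach's theorem in a weighted space. They then identify the fixed point through a selection theorem and results from Bäuerle and Rieder (2011). This is the only earlier proof we know of, and its choice of contraction constant is circular (see Remark 3.3). Wei and Chen (2014) and Guo, Huang and Huang (2015) handle unbounded rates through drift conditions and Dynkin-type formulas. Their actions may change between jumps, which leads to a different equation. The general theorems of Schäl (1975), Stidham (1981) and Peng, Stachurski and Yang (2026) avoid contraction, but they assume a convergence or stability property, and establishing such a property is the main task here.

In this paper we derive the whole theorem from one inequality. If the book starts at time $t$ with volume $m-1$, then under every strategy the $n$-th arrival time satisfies
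$$
\mathbb P(T_n\le t+h)\le\binom{m+n-1}{n}\big(1-e^{-Lh}\big)^n ,
$$
where $L$ is a constant of the model. On the full horizon, the right-hand side decays geometrically in $n$, which gives existence and optimality. On a short interval, it beats any prescribed exponential, which gives uniqueness.

The ingredients are classical. The inequality comes from a comparison with the birth process of Yule (1925) and from the description of exponential order statistics in Rényi (1953). Domination by a linear branching process is used in a control problem by Jusselin and Mastrolia (2019), for example. Passing to the limit in backward induction is the usual method of convergent dynamic programming, as in Schäl (1975). Our contribution is to show that these elementary facts suffice for the full theorem, including uniqueness in the exponentially weighted space. We do not treat the quantization scheme or the Hawkes extension of AHP.

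The paper is organized as follows. Section 2 recalls the model. Section 3 defines the control problem, states the theorem and proves it.

## 2. Model setup

### 2.1. The order book

Following AHP, we describe the controlled book by the vector
$$
z=(x,y,\underline a,\underline b,\underline{na},\underline{nb},pa,pb,\underline{ra},\underline{rb})\in E .
$$
Here $x$ and $y$ are the cash and inventory of the market maker, and $pa$, $pb$ are the best quotes. The vectors $\underline a$, $\underline b$ list the sizes of the $K$ queues on each side. Outside this frame the queues have fixed sizes $a_\infty$ and $|b_\infty|$. The market maker holds at most $\bar M$ orders, with positions $\underline{ra},\underline{rb}$ and ranks $\underline{na},\underline{nb}$. The coordinates $x,pa,pb$ are real and the others are integers. We set
$$
m(z):=1+\sum_{i=1}^K\big(|a^i|+|b^i|\big).
$$

There are $4K+2$ types $j$ of market, limit and cancel orders. Type $j$ arrives with intensity $\lambda_j(z)\ge0$, and we write $\lambda=\sum_j\lambda_j$.

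**(Harrivals)** The intensities depend only on $(\underline a,\underline b)$, and $\lambda(z)\le\bar\lambda\,m(z)$ for some constant $\bar\lambda>0$.

### 2.2. Actions and strategies of the market maker

In state $z$, the market maker selects the positions $u$ of her orders from a nonempty set $A_z$. This set depends only on the integer coordinates of $z$ and lies in a fixed finite set $A$. The decision turns $z$ into a state $\phi^u(z)$, in which only her positions and ranks have changed. If the next order has type $j$, the book then moves to a state $e_j^u(z)$. We use only the following features of the matching rules.

**(Hbook)** The maps $\phi^u$ and $e_j^u$ are continuous. There is a constant $c\ge1$ such that, under each of these maps:

1. $m$, $|y|$, $|pa|$ and $|pb|$ increase by at most $c$;
2. the largest absolute value among the cash, positions and ranks increases by at most $c\,(m(z)+|pa|+|pb|)$.

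**Remark 2.1.** These properties hold in the model of AHP. An order concerns one share. It moves a quote by at most $K+1$ ticks and brings at most $K$ boundary queues into the frame on each side. A fill takes place within $K+1$ ticks of a quote. A position is at most $K$, and a new rank is at most the volume plus $\bar M$. Finally, once the integer coordinates are fixed, the maps are affine in $(x,pa,pb)$.

Fix a horizon $T>0$ and an initial point $(T_0,Z_0)=(t,z)\in[0,T]\times E$. A *strategy* $\alpha$ chooses $u_n\in A_{Z_n}$ as a Borel function of the history observed up to time $T_n$, and holds it until the next arrival. Let $(\xi_n)$ be independent standard exponential variables, and put
$$
T_{n+1}=T_n+\frac{\xi_n}{\lambda(Z_n)},\qquad Z_{n+1}=e^{u_n}_{j_n}(Z_n).
$$
The type $j_n$ equals $j$ with probability $\lambda_j(Z_n)/\lambda(Z_n)$, and is drawn using fresh independent randomness. If $\lambda(Z_n)=0$, all later times are infinite and the state is frozen. We write $\mathcal F_n$ for the $\sigma$-field of the history up to $T_n$, and $\mathbb P^\alpha_{t,z}$, $\mathbb E^\alpha_{t,z}$ for probability and expectation.

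Throughout, $C$ denotes a constant that does not depend on $t$, $z$, $n$ or $\alpha$. By (Hbook), the quantities in item 1 are at most $C(1+|z|)(1+n)$ after $n$ arrivals. Summing the increments in item 2, we obtain along every path
$$
m(Z_n)\le m(z)+cn,\qquad 1+|Z_n|\le C(1+|z|)(1+n)^2. \tag{2.1}
$$

## 3. The market-making problem and its resolution

### 3.1. Definition and well-posedness of the value function

**(Hrewards)** The running reward $f$ and the terminal reward $g$ are Borel, and $|f(z,u)|+|g(z,u)|\le C(1+|z|)^p$ for some $p\ge0$.

The hypothesis (HrewardsBis) of AHP is the case $p=2$. Letting both rewards depend on $(z,u)$ covers rewards evaluated either at $z$ or at $\phi^u(z)$, since $|\phi^u(z)|\le C(1+|z|)$.

The gain collected between two arrivals is
$$
R_n:=\mathbf 1_{T_n\le T}\Big[(T_{n+1}\wedge T-T_n)\,f(Z_n,u_n)+\mathbf 1_{T_{n+1}>T}\,g(Z_n,u_n)\Big].
$$
Thus $\sum_nR_n$ is the integral of the running reward over $[t,T]$ plus the terminal reward. The value function of the market-making problem is
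$$
V(t,z):=\sup_\alpha\ \mathbb E^\alpha_{t,z}\Big[\sum_{n\ge0}R_n\Big].
$$

The next lemma is the key estimate. Set $L:=c\bar\lambda$ and $q(h):=1-e^{-Lh}$.

**Lemma 3.1.** *Assume (Harrivals) and (Hbook), and write $m=m(z)$. For every strategy $\alpha$, every $n\ge0$ and every $h\geq0$,*
$$
\mathbb P^\alpha_{t,z}(T_n\le t+h)\le\binom{m+n-1}{n}q(h)^n. \tag{3.1}
$$
*Consequently, for all $\ell,\gamma\ge0$,*
$$
\mathbb E^\alpha_{t,z}\Big[(1+|Z_n|)^\ell e^{\gamma m(Z_n)}\mathbf 1_{T_n\le t+h}\Big]
\le C_\ell(1+|z|)^\ell e^{\gamma m}\,(1+n)^{2\ell+m}\big(e^{\gamma c}q(h)\big)^n. \tag{3.2}
$$

*Proof.* By (2.1) we have $\lambda(Z_k)\le L(m+k)$. Hence, whatever the strategy,
$$
T_n-t\ \ge\ S:=\sum_{k=0}^{n-1}\frac{\xi_k}{L(m+k)} .
$$
Consider $m+n-1$ independent exponential clocks of rate $L$, each ringing once. By lack of memory, the waiting times for the first $n$ successive rings are independent and exponential, with rates $L(m+n-1),\dots,Lm$. So $S$ has the law of the time of the $n$-th ring. If that time is at most $h$, then some $n$ of the clocks have all rung by time $h$. A union bound gives (3.1).

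Inequality (3.2) follows from (2.1), (3.1) and $\binom{m+n-1}{n}=\prod_{i=1}^{m-1}(1+n/i)\le(1+n)^m$. ∎

Since $q(T)<1$, only finitely many orders arrive before $T$, almost surely. Moreover $|R_k|\le C(1+|Z_k|)^p\mathbf 1_{T_k\le T}$, so (3.2) with $\gamma=0$ and $h=T$ gives
$$
\sum_{k\ge n}\mathbb E^\alpha_{t,z}|R_k|\ \le\ \varepsilon_n(z):=C(1+|z|)^p\sum_{k\ge n}(1+k)^{2p+m(z)}q(T)^k . \tag{3.3}
$$
The series converges, and $\varepsilon_n\to0$ uniformly on bounded subsets of $E$. In particular, $V$ is well defined and finite.

### 3.2. The embedded Markov decision process

We extend every function of time by zero beyond $T$. The one-step reward of the MDP is
$$
r(t,z,u):=f(z,u)\int_0^{T-t}e^{-\lambda(z)s}\,ds+g(z,u)\,e^{-\lambda(z)(T-t)},\qquad t\le T,
$$
and its value function is
$$
V_\infty(t,z):=\sup_{(\pi_n)}\ \mathbb E^{(\pi_n)}_{t,z}\Big[\sum_{n\ge0}r(T_n,Z_n,u_n)\Big].
$$
This supremum is over Markov policies, that is, strategies of the form $u_n=\pi_n(T_n,Z_n)$.

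Let $\mathcal B$ be the set of Borel functions on $[0,T]\times E$ that are bounded in $t$ for each $z$. For $w\in\mathcal B$, define
$$
\mathcal T_uw(t,z):=r(t,z,u)+\sum_j\lambda_j(z)\int_t^Te^{-\lambda(z)(s-t)}\,w\big(s,e_j^u(z)\big)\,ds,
\qquad
\mathcal Tw(t,z):=\max_{u\in A_z}\mathcal T_uw(t,z).
$$
The operator $\mathcal T$ is the maximal reward operator, in the explicit form used in the proof of AHP. It maps $\mathcal B$ into itself. A *maximizer for $w$* is a Borel map $\pi$ such that $\pi(t,z)\in A_z$ attains this maximum at every $(t,z)$. One always exists: order the finite set $A$ and take the first maximizing action.

Let $\mathcal G\subset\mathcal B$ be the set of Borel functions $w$ such that
$$
|w(t,z)|\le C(1+|z|)^\ell e^{\gamma m(z)}\quad\text{for some } C,\ell,\gamma\ge0 .
$$

**Theorem 3.1.** *Assume (Harrivals), (Hbook) and (Hrewards).*

1. *$V$ is the unique fixed point of $\mathcal T$ in $\mathcal G$, and $V=V_\infty$.*
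2. *If $\pi^*$ is any maximizer for $V$, the stationary policy $(\pi^*,\pi^*,\dots)$ is optimal, both for the MDP and among all strategies.*
3. *For every $\gamma>0$ there is a constant $C_\gamma$ such that*
$$
|V(t,z)|\le C_\gamma(1+|z|)^p\,e^{\gamma m(z)(T-t)}. \tag{3.4}
$$
*If $f$ and $g$ are continuous, then so is $V$.*

**Remark 3.1.** This contains Theorem 3.1 of AHP. There $p=2$, continuity of the rewards is used implicitly, and the fixed point is sought among the continuous functions bounded by a multiple of
$$
b_\gamma(t,z):=(1+|z|^2)\,e^{\gamma m(z)(T-t)},
$$
for a particular $\gamma>0$. Whatever the value of $\gamma$, this space lies in $\mathcal G$, and it contains $V$ by assertion 3.

### 3.3. Proof of Theorem 3.1

We first record the usual backward induction.

**Lemma 3.2.** *For $w\in\mathcal B$ and $n\ge0$,*
$$
\mathcal T^nw(t,z)=\max_\alpha\ \mathbb E^\alpha_{t,z}\Big[\sum_{k<n}R_k+w(T_n,Z_n)\Big]. \tag{3.5}
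$$
*If $\mathcal Tw=w$ and $\pi$ is a maximizer for $w$, then $(\pi,\pi,\dots)$ attains the maximum for every $n$.*

*Proof.* Only finitely many states can be reached from $z$ in $n$ steps, so all the variables below are bounded. Integrating over $\xi_k$ and $j_k$ gives
$$
\mathbb E^\alpha_{t,z}\big[R_k+w(T_{k+1},Z_{k+1})\,\big|\,\mathcal F_k\big]=\mathcal T_{u_k}w(T_k,Z_k). \tag{3.6}
$$
Apply this to $w_{k+1}$, where $w_k:=\mathcal T^{n-k}w$. We get
$$
\mathbb E^\alpha_{t,z}\big[R_k+w_{k+1}(T_{k+1},Z_{k+1})\big]\le\mathbb E^\alpha_{t,z}\big[w_k(T_k,Z_k)\big],
$$
with equality when $u_k$ is given by a maximizer for $w_{k+1}$. Summing over $k<n$ proves both claims. ∎

*Proof of Theorem 3.1.* We proceed in four steps.

*Step 1: $V$ is a fixed point.* By (3.5) with $w=0$, and by (3.3),
$$
|V(t,z)-\mathcal T^n0(t,z)|\le\varepsilon_n(z).
$$
Hence $V\in\mathcal B$. The value $\mathcal Tw(t,z)$ involves $w$ at finitely many states only, and the convergence above is uniform in time. We may therefore let $n\to\infty$ in $\mathcal T^{n+1}0=\mathcal T(\mathcal T^n0)$, which gives $V=\mathcal TV$.

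If $f$ and $g$ are continuous, then $\mathcal T$ preserves continuity, because $A_z$ and the $\lambda_j$ are locally constant. In that case $V$ is a locally uniform limit of continuous functions.

*Step 2: Growth of $V$.* Let $N$ be the number of arrivals in $(t,T]$. Put $h=T-t$ and $m=m(z)$, and fix $\rho$ with $1<\rho<1/q(T)$. By (3.1) and the binomial series,
$$
\mathbb E^\alpha_{t,z}\big[\rho^N\big]\le\sum_{n\ge0}\rho^n\,\mathbb P^\alpha_{t,z}(T_n\le T)\le\big(1-\rho q(h)\big)^{-m}\le e^{\kappa mh},
\qquad \kappa:=\frac{\rho L}{1-\rho q(T)} .
$$
The last inequality uses $-\log(1-s)\le s/(1-s)$ and $q(h)\le Lh$. For any $\theta\in(0,1]$, (2.1) gives
$$
\sum_k|R_k|\le C(1+|z|)^p(1+N)^{2p+1}\le C_\theta(1+|z|)^p\rho^{\theta N}.
$$
By Jensen's inequality, $|V(t,z)|\le C_\theta(1+|z|)^pe^{\theta\kappa mh}$. Since $\theta$ is arbitrarily small, this proves (3.4), and $V\in\mathcal G$.

*Step 3: Optimality.* Let $\alpha^*=(\pi^*,\pi^*,\dots)$. By Lemma 3.2, for every $n$,
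$$
V(t,z)=\mathbb E^{\alpha^*}_{t,z}\Big[\sum_{k<n}R_k\Big]+\mathbb E^{\alpha^*}_{t,z}\big[V(T_n,Z_n)\big].
$$
Choose $\gamma>0$ so small that $e^{\gamma c}q(T)<1$. Step 2 gives $|V|\le C(1+|z|)^pe^{\gamma m(z)}$, so the last term tends to zero by (3.2) with $h=T$. By (3.3), we conclude that $V(t,z)=\mathbb E^{\alpha^*}_{t,z}[\sum_kR_k]$. Thus $\alpha^*$ is optimal.

By (3.6) with $w=0$, (3.3) and Fubini's theorem, $\sum_kR_k$ and $\sum_kr(T_k,Z_k,u_k)$ have the same expectation under every strategy. Since $\alpha^*$ is a Markov policy, it is also optimal for the MDP, and $V_\infty=V$.

*Step 4: Uniqueness.* Let $v\in\mathcal G$ be a fixed point, and put $d:=|v-V|$. Then $d\le C(1+|z|)^\ell e^{\gamma m(z)}$ for some $\ell$ and $\gamma$. This time $\gamma$ is given, and we choose $h>0$ so small that $e^{\gamma c}q(h)<1$.

Suppose that $d$ vanishes at all times greater than some $\tau\le T$. This holds for $\tau=T$ by our convention. Let $t\in[0,T]$ satisfy $t\ge\tau-h$. Applying (3.5) to $v$ and to $V$, we obtain
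$$
d(t,z)\le\sup_\alpha\mathbb E^\alpha_{t,z}\big[d(T_n,Z_n)\big]=\sup_\alpha\mathbb E^\alpha_{t,z}\big[d(T_n,Z_n)\,\mathbf 1_{T_n\le t+h}\big].
$$
The right-hand side tends to zero by (3.2). So $d$ vanishes at all times $t\ge\tau-h$. Since $h$ does not depend on $\tau$, finitely many repetitions give $v=V$. ∎

The two remarks below are not needed for the proof. Both use a book with $f=g=0$ whose only order flow consists of sell limit orders one tick above the best bid. Each arrival then raises $a^1$ by one.

**Remark 3.2.** Uniqueness requires some growth condition. Let the flow have intensity $1$, and let $\psi(s)=e^{-1/s}$ for $s>0$, with $\psi(0)=0$. All derivatives of $\psi$ vanish at $0$. Direct integration shows that
$$
v(t,z)=e^{-(T-t)}\,\psi^{(a^1)}(T-t)
$$
is a nonzero continuous fixed point of $\mathcal T$, whereas $V=0$.

**Remark 3.3.** Section 3.3 of AHP bounds the Lipschitz constant of $\mathcal T$ by $c_Qc_\phi\,e^{CT}/(1+\gamma_0)$, and then sets $\gamma_0=c_Qc_\phi\,e^{CT}$. However, their constant $C$ is itself of the form $c'\gamma_0$. Since $c_Qc_\phi\ge1$, the bound is at least $1$ for every $\gamma_0$ as soon as $c'T\ge1$.

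The contraction property can in fact fail. Let the flow have intensity $m(z)-1$, and start at time $0$ with $a^1\ge1$. The successive rates are then at least $1,2,3,\dots$. By the clock argument of Lemma 3.1, $T_n$ is stochastically dominated by the maximum of $n$ independent standard exponential variables. Hence, by (3.5),
$$
\mathcal T^nb_\gamma(0,z)\ \ge\ e^{\gamma nT/2}\,\mathbb P(T_n\le T/2)\ \ge\ \Big(e^{\gamma T/2}\big(1-e^{-T/2}\big)\Big)^n .
$$
This tends to infinity when $\gamma$ or $T$ is large enough. As $\mathcal T0=0$, the operator is then not a contraction for the norm weighted by $b_\gamma$. This is why Step 4 works on short time intervals.

## Conclusion

We have proved the fixed point theorem of AHP for every finite horizon, with rewards of polynomial growth and with uniqueness in the class $\mathcal G$. The mechanism is that each order adds a bounded amount to the intensity, so that a union bound controls the probability of $n$ arrivals uniformly over strategies. The same bound gives the explicit error estimate $|V-\mathcal T^n0|\le\varepsilon_n$ for value iteration, which decays geometrically at each fixed state.
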